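# Exact Minimax Regret for Linear Quadratic Adaptive Control with Abrupt Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback can hide a change in a plant: the closed loop stays the same while the optimal gain moves. An adaptive controller must therefore keep paying for exploration after it has learned the system. We determine this price for linear quadratic adaptive control (LQAC). Suppose the unknown dynamics change at most $S$ times in $T$ steps, with no minimum size or spacing of the changes. The best previous regret bound is $\sqrt{ST}$ times powers of $\log T$. We prove that for every $S\ge1$ with $T/S$ large, the minimax regret has order $\sqrt{ST\log\log(T/S)}$. When also $S\to\infty$, we find its exact leading constant. The optimal controller uses the boundary of the law of the iterated logarithm to decide when to probe. For $S$ between a power of $\log T$ and any fixed power of $T$ below one, the same constant is attained without knowing $S$.

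## 1 Introduction

### 1.1 Problem statement

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I_n),\tag{1}$$
with state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^d$ and a fixed $x_0$. The parameters $\theta_t=[A_t,B_t]$ form an unknown deterministic sequence in a known set $\Theta$. A *change* occurs at $t$ if $\theta_t\ne\theta_{t-1}$. A controller $U$ chooses $u_t$ from the observed history, possibly at random. It knows $\sigma$ and the cost matrices $Q,R\succ0$.

Let $J(\theta)$ be the optimal average cost of the constant system $\theta$. Following Luo, Gupta and Kolar (2022), define the cumulative regret
$$\mathcal R=\mathbb E\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t-J(\theta_t)\big).$$
Write $\mathcal R(U,T,S)$ for its supremum over sequences with at most $S$ changes, and $\mathcal R^*(T,S)=\inf_U\mathcal R(U,T,S)$.

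For constant dynamics, Wang and Janson (2021) argued that controllers should be compared through exact constants, and computed those of noisy certainty equivalence. They found that the closed-loop matrix $A+BK$, where $K$ is the optimal gain, is learned much faster than $A$ or $B$. They also proposed building change detectors for non-stationary control from their prediction regions.

The first finding exposes the difficulty in that proposal. Replacing $[A,B]$ by $[A-\Delta K,B+\Delta]$ alters the optimal gain, but alters nothing that is observed under $u_t=Kx_t$. Such a change costs about $\|\Delta\|^2$ per step and takes about $\|\Delta\|^{-2}$ units of exploration to notice. Changes of all sizes are thus equally dangerous. We ask for the exact cost of guarding against all of them at once.

### 1.2 Our contribution

**The exact minimax regret.** As $S\to\infty$ and $T/S\to\infty$,
$$\mathcal R^*(T,S)=(\Gamma+o(1))\sqrt{ST\log\log(T/S)},$$
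with $\Gamma$ given in (3). For every $S\ge1$, our two bounds differ asymptotically by a factor of at most two. In particular, a single possible change already rules out $O(\sqrt T)$ regret.

**A controller that attains it.** The controller reads its record of probes backwards from the present. It pauses exploration only while that record stays inside an iterated-logarithm envelope.

**The same constant for unknown $S$.** Occasional randomized audits measure the harm done by changes that went unnoticed. Tuning exploration to this observable quantity attains $\Gamma$ simultaneously over $\log^7T\ll S\le T^{1-c}$, for any fixed $c>0$.

### 1.3 Related work

The closest work is Luo, Gupta and Kolar (2022). They prove an $\tilde O(\sqrt{ST})$ bound without knowledge of $S$, with dimension factor $n^2d^2$. Their stabilizing gains may vary with time, and they also treat gradual drift. The lower bounds known to us for abrupt changes have order $\sqrt{ST}$. We close the logarithmic gap and identify the constant.

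The hidden directions $\Delta[-K,I]$ are classical (Polderman, 1986). They underlie the stationary $\sqrt T$ lower bound of Simchowitz and Foster (2020). Section 4 credits the other ideas we use.

### 1.4 Preliminaries

**Assumption 1.** The set $\Theta$ is nonempty, compact and equal to the closure of its interior. There are a known $K_0$, a matrix $W\succ0$ and $\rho<1$ such that $(A+BK_0)^\top W(A+BK_0)\preceq\rho W$ for all $[A,B]\in\Theta$.

Any small closed ball around a stabilizable system qualifies. A large change is allowed to destabilize the gain currently in use.

For $\theta\in\Theta$, let $P$ be the positive definite solution of the Riccati equation, and put
$$H=R+B^\top PB,\quad K=-H^{-1}B^\top PA,\quad L=A+BK,\quad \Sigma=\sigma^2\sum_{k\ge0}L^k(L^k)^\top.$$
Then $J(\theta)=\sigma^2\operatorname{Tr}P$, and
$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.\tag{2}$$
Our constant is
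$$\mu(\theta)=\lambda_{\max}(PL\Sigma L^\top P),\qquad \mu=\max_{\theta\in\Theta}\mu(\theta),\qquad \Gamma=\sqrt{8d\sigma^2\mu}.\tag{3}$$
It is positive, because $L=0$ forces $A=0$ by (2), and $\Theta$ has interior points.

A subscript $t$ on these matrices means evaluation at $\theta_t$. Write $\|u\|_H^2=u^\top Hu$, and call $\ell_t=\|u_t-K_tx_t\|_{H_t}^2$ the *loss*. Let $c_t$ be the expected cost of step $t$. When these costs are finite, completing the square gives, for $1\le T'\le T$,
$$\sum_{t<T'}(c_t-J(\theta_t))=\sum_{t<T'}\mathbb E\ell_t+x_0^\top P_0x_0-\mathbb E\,x_{T'}^\top P_{T'-1}x_{T'}+\sum_{0<t<T'}\mathbb E\,x_t^\top(P_t-P_{t-1})x_t.\tag{4}$$

## 2 Algorithm

Given a large time scale $\tau$, set
$$\Lambda=\log\tau,\qquad\lambda=\log\log\tau,\qquad h=\lambda^{1/4},\qquad b=2\sigma^2\mu\lambda,$$
$$\phi(s)=\sqrt{2\log\log 3s},\qquad g(f)=\mu f^2(1+hf).$$
The controller runs the following epoch repeatedly until time $T$. Here $e_1,\dots,e_d$ is the standard basis.

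**Algorithm 1 (one epoch with rest length $N$).** Put $m=\lceil hN\rceil$, $m'=\lceil h^2N\rceil$ and $r=h^{-1/4}N^{-1/2}$.

1. *Identification.* For $m$ steps play $u_t=K_0x_t+w_t$, with independent $w_t\sim\mathcal N(0,I_d)$. Fit (1) by least squares to all but the first of these steps. Let $\hat\theta$ be a point of $\Theta$ nearest to the fit. Hats denote evaluation at $\hat\theta$, and $\hat\varepsilon_t=x_{t+1}-\hat Ax_t-\hat Bu_t$ is the residual.
2. *Regulation.* For $k=1,\dots,m'$:
   - *Probe.* For $i=1,\dots,d$, play $u_t=\hat Kx_t+\xi_t\hat H^{-1/2}e_i$ with a fresh uniform sign $\xi_t$. Record $\xi_t\hat\varepsilon_t$ as column $i$ of the sample $Y_k\in\mathbb R^{n\times d}$.
   - *Test.* Flag the probe if, for some $1\le s\le k$,
   $$\|Y_{k-s+1}+\dots+Y_k\|_F>\sigma\sqrt s\,(\phi(s)+h).\tag{5}$$
   - *Rest.* If the probe is not flagged, play $u_t=\hat Kx_t$ for $N$ steps.
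3. *Cutoffs.* Before each regulation step, end the epoch in either of two cases.
   - (i) $\|x_t\|>\Lambda$.
   - (ii) For some $s\ge\Lambda^2$, smaller than the number of regulation steps completed in this epoch, the least-squares coefficient $\tilde D$ of $\hat\varepsilon$ on $x$ over the last $s$ steps satisfies $\|\tilde D\|>r+\Lambda/\sqrt s$.

The cutoffs catch changes that are visible in the closed loop. After a significant hidden change, flags persist and the remaining probes are spent quickly, which starts a new epoch. A false flag only brings one probe forward. This is why the threshold in (5) can be so low.

Probing costs about $d/N$ per step, and we will show that each change costs at most about $bN$. For known $S$ we balance the two:
$$\tau=T/S,\qquad N=\big\lceil\sqrt{d\tau/b}\,\big\rceil.\tag{6}$$

Call an epoch *full* if it contains at least $(1-1/h)m'$ complete rests, and *short* otherwise.

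**Algorithm 2 (unknown $S$).** Fix $\kappa\in(0,1/3)$. Set $\tau=T$ and initialize $\hat S=\Lambda^7$. Run Algorithm 1 with three additions.

1. If $s$ rest steps have been played before an epoch starts, use
$$N=\Big\lceil T^\kappa+\sqrt{d(s+T/h)/(b\hat S)}\Big\rceil.$$
2. After each rest step, draw $\gamma$ uniformly from $[0,\Lambda^6N]$. If $h^{-1/4}/N\le\gamma\le h^2$, perform an *audit*.
   - Play $\lceil\Lambda^2/\gamma\rceil$ extra probes in a row, with cutoff (ii) suspended. Their samples do not enter (5) or count towards $m'$.
   - The audit is *positive* if it is completed and its mean sample $\bar Y$ satisfies $g(\|\bar Y\|_F)\ge\gamma$.
   - After a positive audit, add $\Lambda^6/b$ to $\hat S$ and end the epoch. After any other completed audit, resume the epoch.
3. At the end of a short epoch, add $h^3/b$ to $\hat S$.

## 3 Theoretical results

Assumption 1 is in force throughout. The lower bound rests on a trade-off between the loss with no change and the loss after one change.

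**Proposition 1.** Fix $\epsilon>0$ and a compact subset $\Theta_0$ of the interior of $\Theta$ on which $\mu(\theta)>0$. The following holds for all large integers $\tau$.

Take any controller, any interval $I$ of $\tau$ steps, any deterministic parameters before $I$, and any $\theta\in\Theta_0$. Suppose that when $\theta_t=\theta$ on $I$, the expected loss on $I$ is at most $y$, where $\tau^{1/2}\le y\le\tau^{0.55}$. Then there is a single change inside $I$, from $\theta$ to some $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\tau^{-0.05}$, under which the expected loss on $I$ is at least
$$(1-\epsilon)\,\frac{2d\sigma^2\mu(\theta)\,\tau\log\log\tau}{y}.$$

The proof is in Appendix E.1. For example, a controller with loss $O(\sqrt T)$ on such a constant system has loss $\Omega(\sqrt T\log\log T)$ under some single change.

### 3.1 Asymptotically exact minimax regret (known $S$)

**Theorem 1.** As $T/S\to\infty$, uniformly in $S\ge1$,
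$$\mathcal R^*(T,S)\ge(\Gamma-o(1))\big(\sqrt S-\tfrac12\big)\sqrt{T\log\log(T/S)}.$$

**Theorem 2.** Let $U$ be Algorithm 1 tuned by (6). As $T/S\to\infty$, uniformly in $S\ge1$,
$$\mathcal R(U,T,S)\le(\Gamma+o(1))\sqrt{ST\log\log(T/S)}.$$

These are proved in Appendices B and C. Together they give the main result.

**Corollary 1.** If $S\to\infty$ and $T/S\to\infty$, then
$$\frac{\mathcal R^*(T,S)}{\sqrt{ST\log\log(T/S)}}\longrightarrow\Gamma.$$

**Remark 1 (The constant).** Shrinking $\Theta$ to a point $\theta$ gives the local constant $\sqrt{8d\sigma^2\mu(\theta)}$. For a scalar plant it equals $2\sqrt2\,\sigma^2P|L|/\sqrt{1-L^2}$. The state dimension has no explicit role in the leading term. The controller must probe all $d$ inputs, whereas the worst change has rank one.

### 3.2 Asymptotically exact minimax regret (unknown $S$)

**Theorem 3.** Let $U$ be Algorithm 2. As $T\to\infty$, uniformly in $0\le S\le T^{1-3\kappa}$,
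$$\mathcal R(U,T,S)\le(\Gamma+o(1))\sqrt{(S+\log^7T)\,T\log\log T}.$$
Consequently, $\mathcal R(U,T,S)/\mathcal R^*(T,S)\to1$ whenever $\log^7T\ll S\le T^{1-3\kappa}$.

The proof is in Appendix D.

## 4 Detailed review of related work

**Non-stationary learning.** Randomized tests at many scales come from Auer, Gajane and Ortner (2019) and Chen et al. (2019). Luo, Gupta and Kolar (2022) adapted them to control, raising the excitation while holding the feedback fixed. We use both ideas. Our audits serve as an importance-weighted measurement of regret. Related problems have been solved up to logarithms in pricing (Keskin and Zeevi, 2017) and in bandit convex optimization (Liu et al., 2025).

**Logarithmic regret.** Changes are much cheaper when observing them is free. Gafni, Iyengar and Zeevi (2026) study this case for tracking a mean. Madhusudanarao and Singh (2026) study minimum-variance control with a fixed detectable gap and separated changes. Those models have no hidden changes.

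**Sequential analysis.** Sampling faster under suspicion is an established idea in quickest detection (Assaf, 1988; Dalang and Shiryaev, 2015). Iterated logarithms arise in testing an effect of unknown size (Farrell, 1964; Darling and Robbins, 1967) and in offline estimation of step functions (Gao, Han and Zhang, 2020).

Our lower bound selects a time scale at which the controller's exploration is predictable. The pigeonhole argument for this is related to selective prediction (Drucker, 2013; Qiao and Valiant, 2019). We combine it with a truncated change of measure, as in Lai (1998).

## 5 Discussion

We have determined the rate of the minimax regret under abrupt changes, and its constant when changes are numerous. Three questions remain.

1. **Few changes.** For bounded $S$, the constant is determined only within the factor $1-1/(2\sqrt S)$.
2. **Adaptation to few changes.** Theorem 3 is not rate-optimal when $S\ll\log^7T$.
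3. **Finite horizons.** Our $o(1)$ terms depend on the dimensions and decay very slowly. We make no claim that the formulas are numerically accurate at practical horizons.

## A Preliminaries

### A.1 Notation

The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants $C,c>0$ depend only on the problem data and on quantities declared fixed. The scale $\tau$ is always large, and $o(1)$ refers to $\tau\to\infty$, uniformly in all other variables. An event is *negligible* if its conditional probability is $O(\tau^{-a})$ for every fixed $a$.

By (2) and compactness, there is $\rho_1<1$ such that, for all $\theta\in\Theta$,
$$\|L'-L(\theta)\|\le c\quad\Longrightarrow\quad\|L'x\|_{P(\theta)}\le\rho_1\|x\|_{P(\theta)}\ \text{ for all }x.\tag{7}$$

### A.2 Basic tools

All lemmas are proved in Appendix F, except Lemma 2, which is quoted.

**Lemma 1.** For $\hat\theta,\theta\in\Theta$, put $D=A+B\hat K-\hat L$ and $F=(B-\hat B)\hat H^{-1/2}$. Then $\theta-\hat\theta=[D,0]+F\hat H^{1/2}[-\hat K,I]$, and
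$$\hat H^{1/2}(K-\hat K)=-F^\top\hat P\hat L+O(\|D\|+\|F\|^2).$$

**Lemma 2** (Simchowitz et al., 2018, Theorem 2.4). Let $y_t=\vartheta z_t+\zeta_t$ for $1\le t\le k$, where $z_t$ is $\mathcal G_t$-measurable and $\zeta_t$ is $\mathcal G_{t+1}$-measurable. Suppose that:

- given $\mathcal G_t$, the noise $\zeta_t$ is centered and sub-Gaussian with a fixed parameter;
- $\mathbb P(|w^\top z_t|\ge c\mid\mathcal G_{t-1})\ge c$ for all unit vectors $w$;
- $\mathbb E\sum_t\|z_t\|^2\le kq$ for some $q\ge2$.

If $a\ge1$ and $k\ge C(a+\log q)$, then the least-squares estimator satisfies $\|\hat\vartheta-\vartheta\|^2\le C(a+\log q)/k$ with probability at least $1-e^{-a}$.

This is the cited theorem with block length one. Its upper bound on the Gram matrix is supplied by Markov's inequality.

**Lemma 3.** For independent standard Gaussian matrices $G_j\in\mathbb R^{n\times d}$ and $z\ge0$,
$$\mathbb P\big(\exists s\ge1:\ \|G_1+\dots+G_s\|_F>\sqrt s\,(\phi(s)+z)\big)\le Ce^{-z^2/4}.$$

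## B The proof of Theorem 1

### B.1 Proof outline

We cut time into cells. In each cell, a coin decides whether to make the change supplied by Proposition 1. This forces a large expected loss, which (4) converts into regret.

### B.2 Chaining the changes

Fix a controller and a small $\epsilon$ with $1/\epsilon$ an integer. Choose a closed ball $\Theta_0$ in the interior of $\Theta$, with center $\theta^\circ$, on which $\mu(\theta)\ge(1-\epsilon)\mu$. Put
$$s_0=\lceil\log(T/S)\rceil,\qquad S'=S-\lfloor S/s_0\rfloor,\qquad\tau=\lfloor\epsilon(1-\epsilon)T/S'\rfloor.$$
Use $S'/\epsilon$ consecutive cells of length $\tau$. They cover an interval $[0,T_1)$ with $T_1\le(1-\epsilon)T$. Give each cell an independent coin with success probability $\epsilon$. A cell is *active* if fewer than $S'$ earlier coins succeeded.

Start at $\theta^\circ$. Given the earlier coins, the parameters before a cell are deterministic. Let $y_0$ be the expected loss in an active cell if its initial parameter is kept. If $y_0\le\tau^{0.55}$ and the coin succeeds, make the change from Proposition 1 with $y=\max(y_0,\sqrt\tau)$. After every $s_0$ successes in active cells, return to $\theta^\circ$ at the start of the next cell. Make no other changes.

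There are at most $S'+\lfloor S'/s_0\rfloor\le S$ changes. The parameter stays within $s_0\tau^{-0.05}=o(1)$ of $\theta^\circ$, so it remains in $\Theta_0$.

Let $a=(1-\epsilon)^2\,2d\sigma^2\mu\log\log\tau$. If $y_0\le\tau^{0.55}$, the expected loss in an active cell, averaged over its coin, is at least
$$(1-\epsilon)(y-\sqrt\tau)+\epsilon a\tau/y\ \ge\ 2\sqrt{\epsilon(1-\epsilon)a\tau}-\sqrt\tau.$$
The right side is also a lower bound when $y_0>\tau^{0.55}$.

Let $Z$ be the total number of successes. It has mean $S'$ and variance at most $S'$. The expected number of active cells is therefore
$$\epsilon^{-1}\mathbb E\min(Z,S')=\epsilon^{-1}\big(S'-\tfrac12\mathbb E|Z-S'|\big)\ge\epsilon^{-1}\big(S'-\tfrac12\sqrt{S'}\big).$$
We have $S'\sim S$ and $\log\log\tau\sim\log\log(T/S)$. Hence some outcome of the coins gives a deterministic sequence with
$$\sum_{t<T_1}\mathbb E\ell_t\ge(1-o(1))(1-\epsilon)^2\,\Gamma\big(\sqrt S-\tfrac12\big)\sqrt{T\log\log(T/S)}.\tag{8}$$

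### B.3 From loss to regret

Fix this sequence. We may assume that every $c_t$ is finite. Since
$$x_{t+1}=L_tx_t+B_t(u_t-K_tx_t)+\varepsilon_t,$$
the contraction (7) at $\theta^\circ$ gives $\mathbb E\|x_t\|^2\le C+C\sum_{s<t}\rho_1^{t-s}\mathbb E\ell_s$. Moreover, $P_t-P_{t-1}$ is $o(1)$ and vanishes except at changes. The last sum in (4) is thus $o(1)\big(S+\sum_{t<T'}\mathbb E\ell_t\big)$.

Let $T'$ be the last $t<T$ with $c_t\le\max_\Theta J+1$, or $0$ if there is none. Then $\mathbb E\|x_{T'}\|^2\le C$, and every later step contributes at least $1$ to the regret. By (4),
$$\mathcal R\ge(1-o(1))\sum_{t<T'}\mathbb E\ell_t+(T-T')-CS.$$
If $T'\ge T_1$, apply (8). Otherwise $\mathcal R\ge\epsilon T-CS$, which exceeds the right side of (8) for large $T/S$. Letting $\epsilon\downarrow0$ proves the theorem. ∎

## C The proof of Theorem 2

### C.1 Proof outline

We analyze both algorithms together. The results of Section C.2 hold with or without audits, under two conditions:

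- each epoch's $N$ is determined by the past and lies in $[\tau^\kappa,\tau]$, for a fixed $\kappa>0$;
- there are at most $S$ changes, and $T\le\tau(S+1)$.

An epoch then lasts at most $\tau^4$ steps.

A *piece* is a maximal interval of regulation steps in one epoch, audit steps included, on which $\theta_t$ is constant. Define $D$ and $F$ for a piece as in Lemma 1, and put $f=\|F\|_F$. Thus $D$ is the visible part of the model error and $F$ is the hidden part.

A piece is *tame* if $\|D\|\le\Lambda^{-2}$. It is *accurate* if $\max(\|D\|,f)\le r$. Accurate pieces are tame. We bound the loss and the resting time of each piece, and then count the inaccurate pieces.

### C.2 Bounds for pieces and epochs

Lemmas 4–6 are conditional on the past at the first time $t_0$ of a piece. For a probe lying wholly in the piece, column $i$ of its sample is
$$Fe_i+\xi_t\varepsilon_t+\xi_tDx_t.\tag{9}$$
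Whether a step is a probe is decided before $\xi_t$ and $\varepsilon_t$ are drawn. The middle terms of successive samples therefore form independent matrices $\sigma G_j$, with $G_j$ standard Gaussian. We extend such sequences independently beyond the end of the piece.

**Lemma 4.** Outside a negligible event, (a) holds for the piece. If the piece is tame, so do (b)–(d).

- **(a)** Every window of $s\ge\Lambda^2$ steps of the piece that omits $t_0$ has $\|\tilde D-D\|\le\Lambda/\sqrt s$. If $\|D\|>2r$, all non-audit steps of the piece are among its first $C\Lambda^2/\|D\|^2$ steps.
- **(b)** $\|x_t\|\le C\rho_1^{t-t_0}\|x_{t_0}\|+C\Lambda^{3/4}$ during the piece and at the time following it.
- **(c)** Over any $s$ consecutive samples $Y_k$ in the piece, the last terms in (9) sum to a matrix of Frobenius norm at most $\sigma\sqrt s$.
- **(d)** An audit completed within the piece is positive if $\gamma\le(1-o(1))g(f)$. It is not positive if $\gamma\ge(1+o(1))g(f)$.

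Let $T_{\rm r}$, $T_{\rm f}$ and $T_{\rm a}$ count the steps of the piece spent in rests, flagged probes and audits.

**Lemma 5 (Loss).** The expected loss of any piece is at most
$$(1+o(1))\big(d/N+g(f)\big)\mathbb ET_{\rm r}+C\,\mathbb ET_{\rm f}+C\Lambda^2\,\mathbb ET_{\rm a}+C\Lambda^8.$$

**Lemma 6 (Delay).** For any piece, $g(f)\,\mathbb ET_{\rm r}\le(1+o(1))\,bN$.

**Lemma 7 (No change).** Start an epoch from a state with $\|x\|^2\le m$. Hold the parameter constant and ignore the horizon. With probability at least $1-Ce^{-c\sqrt h}$, the epoch is full and its only piece is accurate.

Write $\sum'$ for a sum over all rest steps before $T$. At such a step, let $N_t$ be the current rest length and $g_t$ the value of $g(f)$ for the current piece. Let $\mathcal E$ and $\mathcal E_{\rm sh}$ be the numbers of epochs and of short epochs. Put $X=\mathbb E\sum'N_t^{-2}$. Summing the lemmas gives the following bounds, proved in Appendix E.2.

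**Proposition 2.**
$$\mathcal R\le(1+o(1))\,\mathbb E\sum\nolimits'\Big(\frac d{N_t}+g_t\Big)+Ch^2\,\mathbb E\sum_{\text{short epochs}}N+C\Lambda^8(S+1),\tag{10}$$
$$\mathbb E\sum\nolimits'\frac{g_t}{N_t}\le(1+o(1))\,bS+o(b)+Ch^{-1/2}X,\tag{11}$$
$$\mathbb E\,\mathcal E_{\rm sh}\le C(S+1)+h^{-4}X,\qquad\mathbb E\,\mathcal E\le C(S+1+X).\tag{12}$$

### C.3 Concluding the proof

Under (6), the conditions of Section C.1 hold with $\kappa=1/4$. Also $X\le T/N^2\le bS/d$ and $b\asymp h^4$.

By (11), $\mathbb E\sum'g_t\le(1+o(1))bSN$. By (12), the last two terms of (10) are at most $Ch^2SN=o(bSN)$. Hence
$$\mathcal R\le(1+o(1))\big(dT/N+bSN\big)=(1+o(1))\,2\sqrt{dbST}.$$
Since $2\sqrt{db}=\Gamma\sqrt{\log\log(T/S)}$, the theorem follows. ∎

## D The proof of Theorem 3

### D.1 Proof outline

Positive audits occur at a rate proportional to $g_t/N_t$. Together with (11), this bounds $\mathbb E\hat S$. A potential function then bounds the regret in terms of $\hat S$.

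Write $\bar S=S+\Lambda^7$. Let $\hat S_T$ be the final value of $\hat S$, including the update for the last epoch. Since $\tau=T$, Lemma 4 holds for all pieces at once outside a negligible event.

### D.2 The audits measure the harm

For a rest step $t$, let $\gamma_t$ be the number drawn after it. Let $\chi_t$ indicate that it starts a positive audit. For $\gamma\in[h^{-1/4}/N_t,h^2]$, call the pair $(t,\gamma)$ *unreliable* if either of the following holds:

- $t$ is among the first $\Lambda^7$ steps of its piece;
- a change, or the time $T$, lies in $(t,\,t+d\lceil\Lambda^2/\gamma\rceil]$.

Let $V$ be the size of the set of unreliable pairs under counting measure times Lebesgue measure. There are at most $S+\mathcal E$ pieces, so
$$V\le h^2\Lambda^7(S+\mathcal E)+(S+1)\int_{T^{-2}}^{h^2}d\,\lceil\Lambda^2/\gamma\rceil\,\mathrm d\gamma\le C\Lambda^8(S+\mathcal E).$$

Suppose $(t,\gamma_t)$ starts an audit and is not unreliable. By Lemma 4(a), the piece is tame. By Lemma 4(b), cutoff (i) does not interrupt the audit. Its verdict is therefore as described in Lemma 4(d).

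Given the past, $\gamma_t$ is uniform on $[0,\Lambda^6N_t]$, while $g_t$ and the unreliable values of $\gamma$ are determined. Also $g_t\le Ch\le h^2$. Integrating over $\gamma_t$ gives
$$\mathbb E\sum\nolimits'\Lambda^6N_t\chi_t\ge\mathbb E\sum\nolimits'\Big((1-o(1))g_t-\frac{h^{-1/4}}{N_t}\Big)-\mathbb EV-1,\tag{13}$$
$$\mathbb E\sum\nolimits'\Lambda^6\chi_t\le(1+o(1))\,\mathbb E\sum\nolimits'\frac{g_t}{N_t}+T^{-\kappa}\mathbb EV+1.\tag{14}$$

### D.3 Bounding $\hat S$

Consider an epoch that starts after $s$ rest steps. Its own number of rest steps is at most
$$m'N\le Ch^2\big(T^{2\kappa}+(s+T/h)/\Lambda^7\big)=o(s+T/h).\tag{15}$$
Thus the $j$th rest step overall has $N_t^{-2}\le Cb\hat S_T/(j+T/h)$. Summing over $j\le T$ gives
$$X\le Cb\,(\log h)\,\mathbb E\hat S_T.\tag{16}$$

By construction, $b\hat S_T=b\Lambda^7+\Lambda^6\sum'\chi_t+h^3\mathcal E_{\rm sh}$. Apply (14), (11) and (12), using $h^3=o(b)$:
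$$b\,\mathbb E\hat S_T\le(1+o(1))\,b\bar S+Ch^{-1/2}X.$$
By (16), the last term is $o(b\,\mathbb E\hat S_T)$. The variable $\hat S_T$ is bounded for each $T$, so we may rearrange:
$$\mathbb E\hat S_T\le(1+o(1))\bar S.\tag{17}$$
Then (12) and (16) also give $\mathbb EV\le C\Lambda^9\bar S$.

### D.4 Bounding the regret

Define
$$N^*(k,s)=\sqrt{\frac{d(s+T/h)}{bk}},\qquad\Phi(k,s)=2\sqrt{dbk(s+T/h)}+2bT^\kappa k.$$
Then $\partial_s\Phi=d/N^*$ and $\partial_k\Phi=b(N^*+2T^\kappa)$. Follow $\Phi$ along the run, with $k=\hat S$ and $s$ the number of rest steps so far.

At the start of an epoch, $N^*\le N\le N^*+2T^\kappa$. During the epoch and its final updates, $N^*$ changes by a factor $1+o(1)$. This follows from (15) and from the fact that the updates to $\hat S$ are $o(\Lambda^7)$.

Up to a factor $1-o(1)$, the potential therefore rises by at least $d/N$ at each rest step, by $\Lambda^6N$ at each positive audit, and by $h^3N$ at each short epoch. Combining this with (10) and (13),
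$$\mathcal R\le(1+o(1))\,\mathbb E\,\Phi(\hat S_T,T)+C\Lambda^9\bar S.$$
Jensen's inequality and (17) now yield
$$\mathcal R\le(1+o(1))\,2\sqrt{db\bar ST}+C(bT^\kappa+\Lambda^9)\bar S.$$
The last term is $o(\sqrt{\bar ST})$ because $\bar S\le2T^{1-3\kappa}$. This proves the bound. The ratio statement follows from Theorem 1, since $\log\log(T/S)\sim\log\log T$ in the stated range. ∎

## E The proof of Propositions

### E.1 The proof of Proposition 1

It suffices to prove the bound with $1-8\epsilon$ in place of $1-\epsilon$, for small $\epsilon$. Let $\mathbb P_0$ be the law with no change on $I$. Matrices without primes refer to $\theta$, and $\lambda=\log\log\tau$.

Put $v=y/(d\tau)$. There is a coordinate $i$ for which
$$a_t=e_i^\top H^{1/2}(u_t-Kx_t)\qquad\text{satisfies}\qquad\mathbb E_0\sum_{t\in I}a_t^2\le v\tau.$$

**Step 1: a scale at which exploration is predictable.** Let $q=\lceil\epsilon^{-2}\rceil+1$. Let $j_0$ and $j_1$ be the least and greatest $j$ with $\tau^{0.7}\le q^j\le\tau^{0.8}$. Then $j_1-j_0\ge ce^{\lambda}$.

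Remove fewer than $\tau^{0.8}$ steps from the end of $I$, so that the remaining length is divisible by $q^{j_1}$. For each $j_0\le j\le j_1$, partition the remainder into consecutive blocks of length $q^j$. The *intensity* of a block $I'$ is
$$\alpha(I')=\frac1{v|I'|}\sum_{t\in I'}a_t^2.$$
Let $\Psi_j\in[0,1]$ be the average of $\mathbb E_0e^{-\alpha(I')}$ over the blocks of level $j$. By convexity, $\Psi_j$ is nonincreasing. Hence $\Psi_j-\Psi_{j+1}\le Ce^{-\lambda}$ for some $j$. Fix this $j$ and put $s=q^j$.

A block of level $j+1$ has $q$ children. Denote their intensities by $\alpha_1,\dots,\alpha_q$ and their mean by $\bar\alpha$. Call the block *uneven* if some pair satisfies $\alpha_l\le1/\epsilon$ and $\alpha_{l'}>\alpha_l+\epsilon$, and *even* otherwise. For an uneven block, replace that pair by its mean and apply Jensen's inequality:
$$\frac1q\sum_{l''=1}^qe^{-\alpha_{l''}}-e^{-\bar\alpha}\ge\frac1q\big(e^{-\alpha_l/2}-e^{-\alpha_{l'}/2}\big)^2\ge c.$$
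The average over blocks of $\mathbb P_0(\text{uneven})$ is thus at most $Ce^{-\lambda}$. The average of $\mathbb E_0\bar\alpha$ is at most $1+o(1)$. Use Markov's inequality to discard at most a fraction $\epsilon/2$ of the blocks. Among the rest is a deterministic block with
$$\mathbb P_0(\text{uneven})\le Ce^{-\lambda},\qquad\mathbb E_0\bar\alpha\le1/(1-\epsilon).\tag{18}$$

Let $\nu$ be the first time of its second child. Put
$$k=\Big\lfloor\frac1{\epsilon(\alpha_1+\epsilon)}\Big\rfloor\le q-1,\qquad w=\frac{sv}\epsilon,\qquad E=\Big\{\sum_{t=\nu}^{\nu+ks-1}a_t^2>w\Big\}.$$
The integer $k$ is determined before $\nu$. If $k\ge1$, then $\alpha_1\le1/\epsilon$. If the block is also even, the sum defining $E$ is at most $ksv(\alpha_1+\epsilon)\le w$. Therefore $\mathbb P_0(E)\le Ce^{-\lambda}$.

For an even block we also have $\epsilon k\ge(\bar\alpha+2\epsilon)^{-1}-\epsilon$. Indeed, if $\bar\alpha\le1/\epsilon$ then $\alpha_1\le\bar\alpha+\epsilon$, and otherwise the right side is negative. By (18) and Jensen's inequality,
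$$\epsilon\,\mathbb E_0k\ge1-4\epsilon-o(1).\tag{19}$$

**Step 2: a hidden change does not provoke exploration.** Let $p$ be a unit top eigenvector of $PL\Sigma L^\top P$. Define
$$\delta^2=\frac{2\sigma^2(1-\epsilon)\lambda}{w},\qquad\theta'=\theta+\delta\,p\,e_i^\top H^{1/2}[-K,I].$$
We have $c\tau^{0.2}\le w\le C\tau^{0.35}$. So $\|\theta'-\theta\|\le\tau^{-0.05}$ and $\theta'\in\Theta$. Moreover,
$$\delta^2s=2\sigma^2\epsilon(1-\epsilon)\lambda/v\ge c\tau^{0.45},\qquad\text{so}\qquad w=o(\delta^2s).\tag{20}$$

Let $\mathbb P_1$ be the law when the parameter switches to $\theta'$ at $\nu$. The switch shifts the conditional mean of $x_{t+1}$ by $\delta a_tp$.

Let $\nu'$ be the first $t\ge\nu$ with $\sum_{l=\nu}^ta_l^2>w$, or $\nu+ks$ if that is earlier. The event $E$ is determined by the history through $(x_{\nu'},u_{\nu'})$. On this history,
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\frac{\delta}{\sigma^2}\sum_{\nu\le t<\nu'}a_t\,p^\top\varepsilon_t+\frac{\delta^2}{2\sigma^2}\sum_{\nu\le t<\nu'}a_t^2,$$
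where $\varepsilon_t$ is the noise under $\mathbb P_1$. The second term is at most $(1-\epsilon)\lambda$. Under $\mathbb P_1$, the first has mean zero and variance at most $2\lambda$. Split according to whether the total exceeds $(1-\epsilon/2)\lambda$, and use Chebyshev's inequality:
$$\mathbb P_1(E)\le e^{(1-\epsilon/2)\lambda}\,\mathbb P_0(E)+\frac8{\epsilon^2\lambda}=o(1).\tag{21}$$

**Step 3: without exploration the change is costly.** Work under $\mathbb P_1$. Let $\mathcal L$ be the loss on $[\nu,\nu+ks)$, and let $|\cdot|_2$ be the $\ell^2$ norm over that interval. By Lemma 1,
$$e_i^\top H^{1/2}(u_t-K'x_t)=a_t+\delta\,\omega^\top x_t,\qquad\omega=L^\top Pp+O(\delta).$$
On $E^c$ it follows that $\delta|\omega^\top x|_2\le\sqrt w+(1+C\delta)\sqrt{\mathcal L}$.

Define $\tilde x_\nu=x_\nu$ and $\tilde x_{t+1}=L'\tilde x_t+\varepsilon_t$. Then $x-\tilde x$ is the response of a stable system to the input $B'(u-K'x)$, so $|x-\tilde x|_2\le C\sqrt{\mathcal L}$. Hence, on $E^c$,
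$$\delta|\omega^\top\tilde x|_2\le\sqrt w+(1+C\delta)\sqrt{\mathcal L}.\tag{22}$$

Fix $1\le l<q$ and consider $\sum_{t=\nu}^{\nu+ls-1}(\omega^\top\tilde x_t)^2$. If $x_\nu=0$, this Gaussian quadratic form has mean $ls(\mu(\theta)+o(1))$. Its variance is $O(s)$, because the covariances decay geometrically. It therefore exceeds $(1-\epsilon)\mu(\theta)ls$ with probability $1-o(1)$. Any other value of $x_\nu$ translates the Gaussian vector, and by Anderson's inequality this cannot lower that probability.

Take a union bound over $l$ and use (20)–(22). With probability $1-o(1)$,
$$\mathcal L\ge(1-2\epsilon)\,\mu(\theta)\,\delta^2sk.$$
The bounded variable $k$ has the same law under $\mathbb P_0$ and $\mathbb P_1$. By (19) and (20),
$$\mathbb E_1\mathcal L\ge(1-2\epsilon)(1-\epsilon)(1-5\epsilon)\,\frac{2\sigma^2\mu(\theta)\lambda}v\ge(1-8\epsilon)\,\frac{2d\sigma^2\mu(\theta)\tau\lambda}{y}.\qquad∎$$

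### E.2 The proof of Proposition 2

**State moments.** Regulation steps occur only when $\|x_t\|\le\Lambda$. Together with Assumption 1, this shows that every step satisfies
$$\|x_{t+1}\|_W\le\sqrt\rho\,\|x_t\|_W+C(\Lambda+\|w_t\|+\|\varepsilon_t\|).$$
Thus $\mathbb E\|x_t\|^a\le C_a\Lambda^a$ for every $a\ge1$. Since $m\ge\tau^\kappa$ and $T\le\tau(S+1)$, the initial states $x$ of the epochs satisfy
$$\mathbb E\sum_{\text{epochs}}\|x\|^2\,1\{\|x\|^2>m\}=o(S+1).\tag{23}$$
By (4), we also have $\mathcal R\le\sum_t\mathbb E\ell_t+C\Lambda^2(S+1)$.

**Proof of (12).** Couple each epoch with the run of Lemma 7 that starts from the same past and uses the same randomness. The two agree until a change or the horizon intervenes. With $\pi=Ce^{-c\sqrt h}$, Lemma 7 and (23) give
$$\mathbb E\,\mathcal E_{\rm sh}\le S+1+o(S+1)+\pi\,\mathbb E\,\mathcal E.$$
A full epoch contributes at least $h^2/2\ge1$ to $\sum'N_t^{-2}$. So $\mathbb E\,\mathcal E\le\mathbb E\,\mathcal E_{\rm sh}+X$, and (12) follows.

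**Proof of (11).** Assign each change to the first piece that starts at or after it. A piece with no change assigned is the first piece of its epoch, and the parameter has been constant since that epoch began. By the same coupling, the expected number of inaccurate pieces is at most
$$S+o(S+1)+\pi\,\mathbb E\,\mathcal E.$$
Accuracy is determined at the start of a piece. By Lemma 6, each inaccurate piece contributes at most $(1+o(1))b$ to the left side of (11) in conditional expectation. On accurate pieces, $g_t/N_t\le2\mu h^{-1/2}N_t^{-2}$. Now use (12) and $b\pi=o(h^{-1/2})$.

**Proof of (10).** By Assumption 1, an identification phase started from $x$ has expected loss at most $C(m+\|x\|^2)$, even if it contains changes. Add these losses to the bounds of Lemma 5 for the at most $S+\mathcal E$ pieces, and use (23).

The expected number of audit steps started by one rest step is at most
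$$\frac1{\Lambda^6N}\int_{h^{-1/4}/N}^{h^2}d\,\lceil\Lambda^2/\gamma\rceil\,\mathrm d\gamma\le\frac C{\Lambda^3N}.$$
The audit terms therefore total $o(1)\,\mathbb E\sum'1/N_t$.

Apart from $C\Lambda^8(S+1)$, what remains is a charge to each epoch of $C(m+\Lambda^8)$ plus $C$ per flagged probe. For any epoch this is at most $Ch^2N$. A full epoch has at most $m'/h$ flagged probes, so its charge is at most $ChN$. It also contributes at least $h^2N/2$ to $\sum'1/N_t$. The charges to full epochs are thus absorbed in the first term of (10). ∎

## F The proof of lemmas

### F.1 The proof of Lemma 1

The decomposition is direct algebra. The maps $P$ and $K$ are smooth on the open set of stabilizable pairs. Consider a direction with $\dot A+\dot BK=0$. Differentiating the first equation in (2), and using the second, gives $\dot P=L^\top\dot PL$. Since $L$ is stable, $\dot P=0$. Differentiating the second equation then gives $H\dot K=-\dot B^\top PL$, the formula of Simchowitz and Foster (2020). Taylor's theorem at $\hat\theta$ and compactness finish the proof. ∎

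### F.2 The proof of Lemma 3

We use Kolmogorov's test (Itô and McKean, 1965, §4.12). If $\psi$ is positive and increasing, and $\int^\infty\psi(t)^pe^{-\psi(t)^2/2}\,dt/t<\infty$, then a $p$-dimensional Brownian motion almost surely has norm at most $\sqrt t\,\psi(t)$ for all large $t$.

Take $p=nd$ and $\psi=\phi+1$. The substitution $u=\log\log3t$ bounds the integral by $\int^\infty(\sqrt{2u}+1)^pe^{-\sqrt{2u}}\,du<\infty$. Hence
$$Z=\sup_{s\ge1}\big(s^{-1/2}\|G_1+\dots+G_s\|_F-\phi(s)\big)$$
is almost surely finite. The supremum over any finite range of $s$ is a 1-Lipschitz function of the Gaussian entries. Gaussian concentration about the median, followed by a monotone limit, gives the claim. ∎

### F.3 The proof of Lemma 4

The piece has at most $\tau^4$ steps, so all union bounds below range over polynomially many events.

**(a)** In the piece, $\hat\varepsilon_t=Dx_t+\zeta_t$. Here $\zeta_t$ is either $\varepsilon_t$ or $\varepsilon_t+\xi_tFe_i$, so it is conditionally centered and sub-Gaussian.

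To handle the random end of the piece, continue this regression artificially. Keep the true state at the first time after the piece, and use independent $\mathcal N(0,\sigma^2I)$ regressors after that. Generate all responses after the piece with coefficient $D$ and fresh Gaussian noise.

Every regressor after $t_0$ then contains a fresh Gaussian term and has second moment at most $C\Lambda^2$. Lemma 2 with $a=\Lambda^{3/2}$ gives $\|\tilde D-D\|\le C\Lambda^{3/4}/\sqrt s\le\Lambda/\sqrt s$ for each window, outside a negligible event.

If $\|D\|>2r$ and $s>\max(\Lambda^2,16\Lambda^2/\|D\|^2)$, then
$$\|\tilde D\|\ge\|D\|-\Lambda/\sqrt s>r+\Lambda/\sqrt s.$$
Cutoff (ii) then prevents any further non-audit step in the piece.

**(b)** The closed-loop matrix is $\hat L+D$, which satisfies (7). The probing inputs are bounded. Outside a negligible event, all the noise vectors have norm at most $\Lambda^{3/4}$. Summing a geometric series proves the bound.

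**(c)** The terms $\xi_tDx_t$ are martingale differences of norm at most $1/\Lambda$. By Azuma's inequality, applied entrywise, each sum violates the bound with probability at most $Ce^{-c\Lambda^2}$.

**(d)** The argument for (c) also applies to the samples of an audit. With (9) and a Gaussian tail bound, it gives $\|\bar Y-F\|_F\le C\Lambda^{-1/4}\sqrt\gamma$ outside a negligible event.

Let $f_\gamma=g^{-1}(\gamma)$, so the audit is positive exactly when $\|\bar Y\|_F\ge f_\gamma$. Since $\gamma\le h^2$, we have $f_\gamma\le Ch$ and hence $\gamma\le Ch^2f_\gamma^2$. The error is therefore at most $Ch\Lambda^{-1/4}f_\gamma=o(f_\gamma)$. Finally, $g(af_\gamma)/\gamma$ lies between $a^2$ and $a^3$ for every $a>0$, which gives the claim. ∎

### F.4 The proof of Lemma 5

Every regulation step has loss at most $C\Lambda^2$. If the piece is not tame, Lemma 4(a) bounds its expected number of non-audit steps by $C\Lambda^6$, and the claim follows.

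Suppose the piece is tame. Put $\Delta=\|D\|+f\le C$, and define
$$L'=\hat L+D,\qquad M=(\hat K-K)^\top H(\hat K-K),\qquad\Pi=\sum_{k\ge0}(L'^k)^\top ML'^k.$$
By (7), $0\preceq\Pi\preceq C\Delta^2I$. Write $u_t=\hat Kx_t+\eta_t$, where $\eta_t$ is conditionally centered. Let $\mathbb E_t$ condition on $x_t$, the earlier history and the type of step $t$. Since $\Pi=M+L'^\top\Pi L'$,
$$\mathbb E_t\big[\ell_t+x_{t+1}^\top\Pi x_{t+1}\big]-x_t^\top\Pi x_t=\sigma^2\operatorname{Tr}\Pi+\mathbb E_t\|\eta_t\|^2_{H+B^\top\Pi B}.$$
The right side equals $\sigma^2\operatorname{Tr}\Pi$ at a rest step. At any probing step it is at most $1+C\Delta$.

Outside audits, each unflagged probe that meets the piece, except the last, is followed by a complete rest within the piece. Such probes thus occupy at most $d(T_{\rm r}/N+1)$ steps. Summing over the piece bounds its expected loss by
$$\Big(\sigma^2\operatorname{Tr}\Pi+(1+C\Delta)\frac dN\Big)\mathbb ET_{\rm r}+C\,\mathbb E(T_{\rm f}+T_{\rm a})+C\Lambda^2.\tag{24}$$

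Let $\Sigma'=\sigma^2\sum_kL'^k(L'^k)^\top=\hat\Sigma+O(\|D\|)$. Since $H=\hat H+O(\Delta)$, Lemma 1 gives
$$\sqrt{\sigma^2\operatorname{Tr}\Pi}=\|H^{1/2}(K-\hat K)\Sigma'^{1/2}\|_F\le\|F^\top\hat P\hat L\hat\Sigma^{1/2}\|_F+C(f^2+\|D\|).$$
The first term on the right is at most $\sqrt\mu f$. For large $h$, $(\sqrt\mu f+Cf^2)^2\le g(f)$. Therefore
$$\sigma^2\operatorname{Tr}\Pi\le(1+h^{-1/4})\,g(f)+Ch^{1/4}\|D\|^2.$$
Also $\Delta/N\le1/(hN)+C(h/N)(g(f)+\|D\|^2)$. So the coefficient of $\mathbb ET_{\rm r}$ in (24) is at most
$$(1+o(1))\big(d/N+g(f)\big)+Ch^{1/4}\|D\|^2.$$
Lemma 4(a) gives $\|D\|^2\,\mathbb ET_{\rm r}\le4r^2\,\mathbb ET_{\rm r}+C\Lambda^2$. Since $h^{1/4}r^2=o(1/N)$, the lemma follows. ∎

### F.5 The proof of Lemma 6

We always have $g(f)\le Ch$. If the piece is not tame, then $\mathbb ET_{\rm r}\le C\Lambda^6$, which suffices. So let the piece be tame, with $f>0$.

At most one rest that meets the piece follows a probe begun before $t_0$. Number the non-audit probes lying wholly in the piece by $k=1,2,\dots$. Suppose the $k$th is followed by a rest. Then (5) fails for the sum of these $k$ samples. Take the inner product of that sum with $F/f$, and use (9) and Lemma 4(c):
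$$\sqrt k\,f/\sigma\le\phi(k)+h+1+Z_k,\qquad Z_k=-\frac{\langle F,\,G_1+\dots+G_k\rangle}{f\sqrt k}\sim\mathcal N(0,1).\tag{25}$$
Since all $Z_k$ have the same law, every $a>0$ satisfies
$$\sum_{k\ge1}\mathbb P\big(\sqrt k\,f/\sigma\le a+Z_k\big)\le\frac{\sigma^2}{f^2}\,\mathbb E(a+Z_1)^2=\frac{\sigma^2(a^2+1)}{f^2}.\tag{26}$$

*Case $f\le h^{-2}$.* Since $k\le m'$, we have $\phi(k)\le\sqrt{2\lambda}+1$. Apply (26) with $a=\sqrt{2\lambda}+h+2$. The expected number of these rests is at most $(1+o(1))\,2\sigma^2\lambda/f^2$. Multiplying by $Ng(f)\le N\mu f^2(1+1/h)$ gives $(1+o(1))bN$.

*Case $f>h^{-2}$.* For large $h$, we have $\phi(k)\le h$ when $k\le e^h$, and $\phi(k)\le\sqrt k/(2\sigma h^2)$ when $k>e^h$. So (25) implies $\sqrt kf/(2\sigma)\le2h+1+Z_k$. By (26), the expected number of these rests is at most $Ch^2/f^2$. Multiplying by $Ng(f)$ gives at most $Ch^3N=o(bN)$.

The one additional rest and the negligible event together contribute at most $ChN=o(bN)$. ∎

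### F.6 The proof of Lemma 7

During identification, each regressor $(x_t,u_t)$ after the first is conditionally Gaussian with covariance at least $cI$. The second moments of the regressors sum to at most $Cm$. Projection onto $\Theta$ increases the estimation error by at most a constant factor.

Apply Lemma 2 with $a=c\sqrt h$, for a small enough $c$. Since $r^2\asymp\sqrt h/m$, we get $\max(\|D\|,f)\le r$ with probability at least $1-e^{-c\sqrt h}$. Assume this from now on.

Outside a negligible event, the epoch is not ended early:

- The state at the end of identification has norm at most $C\rho^{m/2}\sqrt m+C\Lambda^{3/4}$. By Lemma 4(b), it stays below $\Lambda$, so cutoff (i) never applies.
- By Lemma 4(a) and $\|D\|\le r$, cutoff (ii) never applies.
- We have $g(f)\le2\mu h^{-1/2}/N=o(h^{-1/4}/N)$. By Lemma 4(d), no audit is positive.

For $s\le m'$ we have $\sqrt s\,f\le2h^{3/4}$. By (9) and Lemma 4(c), a flag at probe $k$ therefore implies
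$$\|G_{k-s+1}+\dots+G_k\|_F>\sqrt s\,(\phi(s)+h/2)\quad\text{for some }s\le k.$$
Lemma 3, applied to $G_k,G_{k-1},\dots,G_1$, bounds the probability of this event by $Ce^{-h^2/16}$. By Markov's inequality, more than $m'/h$ probes are flagged with probability at most $Che^{-h^2/16}$, plus a negligible term. Otherwise the epoch contains at least $(1-1/h)m'$ complete rests, so it is full. ∎
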